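# The independence process in conditional quantile location-scale models: the optimal remainder and exact conditions on the errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birke, Neumeyer and Volgushev (2017) showed that the empirical independence process of a scalar covariate and nonparametric quantile residuals equals an explicit linear process up to $o_P(1)$. We determine the smallest remainder that any statistic can have in this expansion. For $d$ covariates, and location and scale functions of Hölder smoothness $\beta>d/4$, its exact minimax order is
$$n^{-\beta/(4\beta+2d)}\sqrt{\log n}+n^{-(4\beta-d)/(8\beta+2d)}.$$
The dominant term changes at $\beta=(\sqrt{17}-1)d/8$. For a scalar covariate we also study residuals standardized within blocks. Their independence process has the same expansion for location and scale functions of bounded variation, under a condition on the error law that is necessary and sufficient. A smoothed version allows long-range dependent errors and yields a permutation test that needs no error density.

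## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) describe how a covariate acts on each part of the distribution of a response. The description is simplest in the location-scale model $Y=q(X)+s(X)\varepsilon$, with $\varepsilon$ independent of $X$, where all quantile curves are combinations of two functions. The model can be checked by comparing the joint empirical distribution of covariates and residuals with the product of its marginals. The basic result on this *independence process* is Theorem 3.1 of Birke, Neumeyer and Volgushev (2017), cited below as BNV. For a scalar covariate, smooth $q$ and $s$, and i.i.d. errors with a smooth density, the process equals a linear process $L_n$ up to $o_P(1)$ and has a Gaussian limit.

We improve this theorem in two ways. Our main result replaces $o_P(1)$ by a rate, in every dimension, and shows that no statistic attains a better one. The two bounds agree including the logarithmic factor. Our second result weakens the hypotheses in the scalar case and identifies the exact regularity that a block version of the process requires of the errors.

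Einmahl and Van Keilegom (2008a,b) studied independence processes for location functionals other than quantiles, using residuals or differences of neighbouring responses. Neumeyer, Noh and Van Keilegom (2016) allow several covariates in mean-variance models. For the residual distribution function in mean regression, Müller, Schick and Wefelmeyer (2009) assume smoothness above $3d/2$. Wornbard et al. (2026) debias a kernel measure of residual dependence. They need a regression error $o_P(n^{-1/4})$, which corresponds to $\beta>d/2$. These expansions have remainder $o_P(1)$. Newey and Robins (2018) give fast upper bounds on remainders for scalar functionals, and Kiefer (1970) found the exact remainder for the sample quantile process. We know of no earlier minimax bound for the remainder of a residual process.

Several ingredients are borrowed. Orthogonal scores with sample splitting are as in Schick (1986) and Chernozhukov et al. (2018). Second-order corrections are developed in Robins et al. (2008), and we use the double cross-fitting of Newey and Robins (2018). Our pilot estimator follows the minimum distance idea of Yatracos (1985). The threshold $d/4$ and the mixture argument in one of our lower bounds are familiar from quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2009). For variance estimation below that threshold see Aronow and Lopatto (2026) and Dobriban et al. (2026).

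Irregular errors are a known obstacle. BNV report that residual-based tests miss their level for $\chi^2$ errors with fewer than two degrees of freedom. Bücher, Segers and Volgushev (2014) handle discontinuous densities in linear models by weakening the topology. Long memory changes the behaviour of the marginal residual process (Chan and Ling, 2008; Lorek and Kulik, 2011). Our block process extends the difference method of Einmahl and Van Keilegom to growing groups of neighbours, and the resulting test covers these cases.

Section 2 contains the model and the estimators, and Section 3 the optimal expansion. Section 4 treats irregular and dependent errors and the test. Section 5 concludes. The proofs are in Appendices A–C.

## 2 The location-scale model, estimators and assumptions

Fix $\tau\in(0,1)$ and let
$$Y_i=q(X_i)+s(X_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
The covariates are i.i.d. in $\mathbb R^d$ with distribution function $F_X$, and independent of the error sequence. The errors have a common distribution function $F$ with $F(0)=\tau$ and $F(1)-F(-1)=1/2$. Thus $q$ is the conditional $\tau$-quantile and $s$ the conditional median of $|Y-q(X)|$. We write $F_{X,n}$ and $F_n$ for the empirical distribution functions of covariates and errors, and $\|\cdot\|$ for the supremum norm. Put
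$$r(e)=\begin{pmatrix}I\{e\le0\}-\tau\\ I\{|e|\le1\}-\frac12\end{pmatrix},\quad \bar y=\begin{pmatrix}1\\y\end{pmatrix},\quad w_i(t)=I\{X_i\le t\}-F_{X,n}(t),\quad \lambda=\operatorname{arsinh}.$$
If $F$ has density $f$, define
$$J=\begin{pmatrix}f(0)&0\\ f(1)-f(-1)&f(1)+f(-1)\end{pmatrix},\qquad A(y)=\begin{pmatrix}\phi(y)\\ \psi(y)\end{pmatrix}=f(y)J^{-\top}\bar y .$$
These are the functions $\phi,\psi$ of BNV. Their linear process is
$$L_n(t,y)=\frac1{\sqrt n}\sum_{i=1}^n g(\varepsilon_i,y)\big(I\{X_i\le t\}-F_X(t)\big),\qquad g(e,y)=I\{e\le y\}-F(y)-A(y)^\top r(e).$$
Their limit is the centred Gaussian process $S$ with
$$\operatorname{Cov}(S(t,y),S(t',y'))=\big(F_X(t\wedge t')-F_X(t)F_X(t')\big)\,E[g(\varepsilon_1,y)g(\varepsilon_1,y')].$$
For differentiable $f$ we also put $V(y)=f'(y)\bar y\bar y^\top$ and
$$B(y)=\tfrac12J^{-\top}\big\{V(y)-\phi(y)V(0)-\psi(y)(V(1)-V(-1))\big\}J^{-1}.$$
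The same expressions computed from another function $\tilde f$ are denoted by $A[\tilde f]$ and $B[\tilde f]$. They are set to zero if the corresponding matrix $J$ is singular.

Section 3 uses the following assumptions, with $\beta>0$, $\Lambda\ge1$, $\ell=\lceil\beta\rceil-1$ and $\nu\in\{1,2\}$.

**(A1)** $X_1$ has a density on $[0,1]^d$ with values in $[1/\Lambda,\Lambda]$.

**(A2)** The partial derivatives of $q$ and $s$ of orders $0,\dots,\ell$ are bounded by $\Lambda$. Those of order $\ell$ are Hölder continuous with exponent $\beta-\ell$ and constant $\Lambda$. Moreover $s\ge1/\Lambda$.

**(A3$_\nu$)** The errors are i.i.d. with a positive, $\nu$ times continuously differentiable density, and $\sup_y(1+|y|)^{j+1}|f^{(j)}(y)|<\infty$ for $0\le j\le\nu$.

For fixed $F$, let $\mathcal P$ be the set of laws (2.1) satisfying (A1) and (A2). The estimators below use $\beta$, $\Lambda$ and $\nu$, but not $F$ or $F_X$.

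*Residuals.* Split the sample into two halves, and $[0,1]^d$ into *coarse cubes* of side $h=1/\lceil n^{1/(2\beta+d)}\rceil$. On a cube $\mathcal C$, consider the pairs $(q_0,s_0)$ of polynomials of degree at most $\ell$ with $s_0\ge1/(2\Lambda)$ on $\mathcal C$, whose values and derivatives at the centre lie in $[-2\Lambda,2\Lambda]\cap n^{-1}\mathbb Z$. For each half, let $(\tilde q,\tilde s)$ on $\mathcal C$ minimize over this finite set the criterion
$$\sup_R\Big|\sum_{i:\,X_i\in\mathcal C,\ R(X_i)>0}r\Big(\frac{Y_i-q_0(X_i)}{s_0(X_i)}\Big)\Big|. \tag{2.2}$$
Here $i$ runs over that half, and $R$ over all polynomials of degree at most $\ell$. Using the fit from the half that does not contain $i$, set
$$\tilde\varepsilon_i=\frac{Y_i-\tilde q(X_i)}{\tilde s(X_i)},\qquad r_i=r(\tilde\varepsilon_i),\qquad \bar r=\frac1n\sum_i r_i.$$

*Coefficients.* Let $\kappa$ be a symmetric, twice continuously differentiable density supported on $[-1,1]$. Put
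$$a=\Big(\frac{\log n}{n}\Big)^{1/(2\nu+1)},\qquad \hat p(z)=\frac1{na}\sum_i\kappa\Big(\frac{z-\lambda(\tilde\varepsilon_i)}a\Big),\qquad \hat f(y)=\hat p(\lambda(y))\lambda'(y).$$
For $\nu=1$ let $\hat A=A[\hat f]$ and $\hat B=0$. For $\nu=2$ let $\hat B=B[\hat f]$ and $\hat A=A[\hat f]-2\hat B\bar r$.

*Quadratic terms.* Subdivide the coarse cubes into a total of $K\asymp n^{2d/(4\beta+d)}$ congruent *fine cubes*. Split each half of the sample into three groups of nearly equal size. In every group and fine cube, fit a polynomial of degree at most $\ell$ to the pairs $(X_j,r_j)$ by least squares. Let $m_i'$ and $m_i''$ be the values at $X_i$ of the fits from the two other groups of the half containing $i$. Define
$$M_i=r_im_i'^\top+m_i''r_i^\top-m_i''m_i'^\top .$$

**Remark 2.1.** The assumptions of BNV imply (A1), (A2) and (A3$_1$) with $d=1$, $\beta=2$ and some $\Lambda$. Condition (A3$_1$) is their (A4). We need no continuity of the covariate density, and no observations near the boundary are removed. ∎

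## 3 The independence process and its optimal expansion

The usual independence process is $n^{-1/2}\sum_iw_i(t)I\{\tilde\varepsilon_i\le y\}$. We correct it to
$$S_n(t,y)=\frac1{\sqrt n}\sum_{i=1}^nw_i(t)\Big(I\{\tilde\varepsilon_i\le y\}-\hat A(y)^\top r_i-\operatorname{tr}\big(\hat B(y)M_i\big)\Big).$$
Define
$$\rho_{n,1}=n^{-\beta/(4\beta+2d)}\sqrt{\log n},\qquad \rho_{n,2}=n^{-(4\beta-d)/(8\beta+2d)},\qquad \rho_n=\rho_{n,1}+\rho_{n,2}.$$

**Theorem 3.1.** *Assume (A1), (A2) and (A3$_\nu$), where either $\nu=1$ and $\beta\ge d$, or $\nu=2$ and $\beta>d/4$. Then, uniformly over $\mathcal P$,*
$$\sup_{t\in[0,1]^d,\ y\in\mathbb R}|S_n(t,y)-L_n(t,y)|=O_P(\rho_n).$$
*In particular, $S_n$ converges weakly to $S$ in $\ell^\infty([0,1]^d\times\mathbb R)$.*

In the next theorem the infimum is over all processes $T_n$ computed from the sample. They may depend on $F$, $F_X$ and $s$.

**Theorem 3.2.** *Let $\beta>0$.*

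*(i) If (A3$_1$) holds and $\int f'^2/f<\infty$, then for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P}P\big(\|T_n-L_n\|\ge c\rho_{n,1}\big)>0 .$$

*(ii) If (A3$_2$) holds and $f'/f$ and $f''/f$ are bounded, the same is true with $\min(\rho_n,1)$ in place of $\rho_{n,1}$.*

Both theorems are proved in Appendix A.

**Remark 3.3.** Part (ii) covers logistic and Student errors. For every error law satisfying its conditions, $\rho_n$ is the exact minimax order when $\beta>d/4$, and no uniform expansion exists when $\beta\le d/4$. The exponents of $\rho_{n,1}$ and $\rho_{n,2}$ coincide when $4(\beta/d)^2+\beta/d=1$. Hence
$$\rho_n\asymp\rho_{n,1}\ \text{ for }\ \beta\ge\tfrac{\sqrt{17}-1}{8}\,d,\qquad \rho_n\asymp\rho_{n,2}\ \text{ otherwise}.$$
In the first range, part (i) gives optimality for normal errors as well. ∎

**Remark 3.4.** Under the assumptions of BNV, Theorem 3.1 gives the remainder $O_P(n^{-1/5}\sqrt{\log n})$. If $q$ and $s$ are only Lipschitz, it gives $O_P(n^{-1/6}\sqrt{\log n})$. As $\beta\to\infty$, the exponent approaches that of Kiefer's rate $n^{-1/4}\sqrt{\log n}$. The term $\rho_{n,1}$ comes from observations for which the data cannot decide whether $\varepsilon_i\le y$. The term $\rho_{n,2}$ comes from fine oscillations of $q$ that cannot be told apart from noise. ∎

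## 4 Irregular and dependent errors, and testing for model validity

Now let $d=1$. Relabel the observations so that $X_1\le\dots\le X_n$, breaking ties at random. Form $m=\lfloor n/k\rfloor$ consecutive blocks $\mathcal B_1,\dots,\mathcal B_m$ of $k$ indices. In block $j$, let $\hat q_j$ be the $\lceil\tau k\rceil$-th smallest response. Let $\hat s_j$ be the $\lceil k/2\rceil$-th smallest value of $|Y_i-\hat q_j|$, replaced by $1$ if it is zero. Put $\hat\varepsilon_i=(Y_i-\hat q_j)/\hat s_j$ for $i\in\mathcal B_j$, and use $j=m$ for the leftover indices.

Let $\Omega$ be the uniform distribution function on $[-1,1]$. Set $I_0(e,y)=I\{e\le y\}$, and $I_b(e,y)=\Omega((\lambda(y)-\lambda(e))/b)$ for $b>0$. The block process is
$$S_n^b(t,y)=\frac1{\sqrt n}\sum_{i=1}^nw_i(t)I_b(\hat\varepsilon_i,y).$$
For $b=0$ this is the uncorrected independence process of the block residuals. We replace (A1)–(A3) by the following conditions.

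**(B1)** The law of $X_1$ is arbitrary. On its support, $q$ and $s$ have bounded variation and $\inf s>0$.

**(B2)** $F$ is differentiable at $-1$, $0$ and $1$, with $F'(0)>0$ and $F'(1)+F'(-1)>0$. These derivatives define $J$.

**(B3)** We have $k\ge(\log n)^6$, and one of the following holds:

- (a) the errors are i.i.d., $b=0$ and $k\log n=o(\sqrt n)$;
- (b) $\sqrt{k\log n}\,\|F_n-F\|=o_P(1)$, $0<b\to0$ and $k=o(b\sqrt n)$.

Consider two properties of the error law.

**(C)** $F$ has a continuous density, and $yf(y)\to0$ as $|y|\to\infty$.

**(D)** $F$ has a density with $\sup_y(1+|y|)f(y)<\infty$.

**Theorem 4.1.** *Assume (B1)–(B3).*

*(i) Under (C), $\|S_n^b-L_n\|=o_P(1)$, and $S_n^b$ converges weakly to $S$ in $\ell^\infty(\mathbb R^2)$. Under (D), $\|S_n^b\|=O_P(1)$.*

*(ii) Both conditions are necessary, already in case (a) with $q\equiv0$, $s\equiv1$ and uniform covariates. In that case, weak convergence of $S_n^0$ to any tight limit implies (C), and $\|S_n^0\|=O_P(1)$ implies (D).*

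The proof is in Appendix B.

**Remark 4.2.** Condition (A3$_1$) implies (C), because it makes the density of $\lambda(\varepsilon_1)$ Lipschitz. So part (i) covers every model considered by BNV. It also allows jumps in $q$ and $s$, discrete covariates, and nowhere differentiable error densities. Case (b) needs no mixing condition. If $\|F_n-F\|=O_P(n^{-c})$ for some $c>0$, as in the usual long-memory models, one may take $k=\lceil(\log n)^6\rceil$ and $b=1/\log n$. ∎

Part (ii) shows that the Kolmogorov–Smirnov statistic can be unbounded under the model, for example for $\chi^2_1$ errors and $\tau=1/2$. It can still be calibrated by permuting blocks. Let $H_j^b(y)=k^{-1}\sum_{i\in\mathcal B_j}I_b(\hat\varepsilon_i,y)$, with average $\bar H^b$. For a permutation $\pi$ of $\{1,\dots,m\}$ put
$$T_\pi=\frac{k}{\sqrt n}\max_{l\le m}\Big\|\sum_{j\le l}(H^b_{\pi(j)}-\bar H^b)\Big\|.$$
Without ties among the covariates, $T_{\rm id}=\|S_n^b\|+O(k/\sqrt n)$. With an independent variable $U$, uniform on $[-1,1]$, define the $p$-value
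$$p_n=\frac1{m!}\sum_\pi\Omega\Big(\frac{T_\pi-T_{\rm id}}b-U\Big).$$

**Theorem 4.3.** *Assume (B1), $0<b\le1$ and $2\le k\le n/2$.*

*(i) Let (2.1) hold, where $F$ is any distribution function, normalized or not, without an atom of mass $1/2$ or more. There are $c,C>0$, depending only on $\tau,F,q,s$, such that*
$$\sup_{0\le\alpha\le1}|P(p_n\le\alpha)-\alpha|\le\frac{Ck}{b^2\sqrt n}+2n^2e^{-2c^2k}+P(\|F_n-F\|>c).$$

*(ii) Let instead the pairs $(X_i,\varepsilon_i)$ be i.i.d. with dependent components. Suppose that, given $X_1$, the unique $\tau$-quantile of $\varepsilon_1$ is $0$ and the unique median of $|\varepsilon_1|$ is $1$. If $b\to0$, $k\to\infty$ and $k=o(\sqrt n)$, then $p_n\to0$ in probability.*

The proof is in Appendix C. With $k$ and $b$ as in Remark 4.2, the level error is $O(n^{-1/2}(\log n)^8)$ for i.i.d. errors. It tends to zero for all stationary ergodic errors with a marginal law as in (i). No density and no moment is required.

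## 5 Conclusion

The expansion of BNV can be attained in every dimension with remainder $\rho_n$, and this order cannot be improved. In one dimension, condition (C) is exactly what the block process needs, and block permutation gives a valid test beyond it. These results concern the two processes defined here; we make no claim about the remainder for the particular estimators of BNV. Adaptation to unknown $\beta$ and finite-sample performance are not studied.

## Appendix A: Proof of the optimal expansion

We give three lemmas, then prove the upper and lower bounds. Constants may depend on $\tau,F,\beta,d,\Lambda,\kappa$ and on the order $p$ of a moment norm $\|\cdot\|_p$. All bounds are uniform over $\mathcal P$. Put $\delta=n^{-\beta/(2\beta+d)}$, so that
$$h^\beta\asymp\delta,\qquad nh^d\asymp\delta^{-2},\qquad \rho_{n,1}=\sqrt{\delta\log n},\qquad \rho_{n,2}\asymp\sqrt{K/n}\asymp\sqrt n\,K^{-2\beta/d}.$$
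Let $\bar L_n(t,y)=n^{-1/2}\sum_iw_i(t)g(\varepsilon_i,y)$. Whenever $A$ is bounded,
$$\|L_n-\bar L_n\|\lesssim\sqrt n\,\|F_{X,n}-F_X\|\,\|F_n-F\|=O_P(1)\|F_n-F\|. \tag{A.1}$$

For $\theta=(u,v)^\top$, let $e_\theta=(\varepsilon_1-u)/(1+v)$. It has distribution function $G(\theta,y)=F(u+(1+v)y)$ and a density $f_\theta$. Let $p_\theta$ be the density of $\lambda(e_\theta)$, and put
$$\mu(\theta)=E\,r(e_\theta),\qquad \gamma(\theta,y)=E\,g(e_\theta,y)=G(\theta,y)-F(y)-A(y)^\top\mu(\theta).$$
The pilot error $\theta(x)=((\tilde q-q)/s,\ \tilde s/s-1)^\top(x)$ always lies in a fixed compact rectangle $\Theta\subset\mathbb R\times(-1,\infty)$ containing $0$.

**Lemma A.1.** *Assume (A3$_\nu$). Uniformly in $y\in\mathbb R$ and $\theta\in\Theta$,*
$$G(\theta,y)-F(y)=O(|\theta|),\qquad\mu(\theta)=J\theta+O(|\theta|^2),\qquad\gamma(\theta,y)=O(|\theta|^2).$$
*The partial derivatives of $(\theta,z)\mapsto p_\theta(z)$ of orders $0,\dots,\nu$ are bounded. If $\nu=2$, then*
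$$\gamma(\theta,y)=\mu(\theta)^\top B(y)\mu(\theta)+O(|\theta|^3),\qquad A[f_\theta]=A+2B\mu(\theta)+O(|\theta|^2),$$
*the latter for $\theta$ near $0$.*

*Proof.* On $\Theta$ we have $1+|u+(1+v)y|\asymp1+|y|$. A derivative of $G$ of order $j\ge1$ in $\theta$ equals $f^{(j-1)}(u+(1+v)y)$ times a power of $y$ of degree at most $j$. It is therefore bounded for $j\le\nu+1$. The same reasoning applies to $p_\theta(z)=(1+v)f(u+(1+v)\sinh z)\cosh z$.

Let $J_\theta$ be the Jacobian of $\mu$, so that $J_0=J$. Since $\nabla_\theta G=f_\theta(y)\bar y/(1+v)$, we have near $0$
$$\nabla_\theta\gamma(\theta,y)=J_\theta^\top\big(A[f_\theta](y)-A(y)\big).$$
This vanishes at $0$, where the Hessian of $\gamma$ is $2J^\top B(y)J$. Taylor's formula for $G$, $\mu$, $\gamma$ and $\nabla_\theta\gamma$ gives the claims. □

**Lemma A.2.** *For every coarse cube $\mathcal C$ and every $p<\infty$, $\|\sup_{x\in\mathcal C}|\theta(x)|\|_p\lesssim\delta$.*

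*Proof.* Let $W$ be the largest deviation of the sum in (2.2) from its expectation, over all $q_0,s_0,R$. The summands are built from a fixed number of polynomial inequalities of bounded degree, and they vanish outside $\mathcal C$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives
$$\|W\|_p\lesssim\big\|(\#\{i:X_i\in\mathcal C\})^{1/2}\big\|_p\lesssim(nh^d)^{1/2}.$$
Thus $\eta=\delta+W/(nh^d)$ satisfies $\|\eta\|_p\lesssim\delta$.

For large $n$, rounding the Taylor polynomials of $q$ and $s$ gives an admissible pair $(q^*,s^*)$ within $C\delta$ of $(q,s)$. Its criterion is at most $W+Cnh^d\delta$. By minimality,
$$\Big|\int_{\mathcal C\cap\{R>0\}}\mu(\theta(x))\,dF_X(x)\Big|\lesssim h^d\eta\qquad\text{for all }R. \tag{A.2}$$
As $f$ is positive and continuous, the first component of $\mu(\theta(x))$ is $c_1(x)(\tilde q-q^*)(x)+O(\delta)$, with $c_1(x)\asymp1$. Taking $R=\pm(\tilde q-q^*)$ yields $\int_{\mathcal C}|\tilde q-q^*|\lesssim h^d\eta$. Equivalence of norms on polynomials gives $\sup_{\mathcal C}|\tilde q-q^*|\lesssim\eta$.

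The second component is $F(1+v)-F(-1-v)-\frac12+O(|u|)$. This equals $c_2(x)(\tilde s-s^*)(x)+O(\eta)$, with $c_2(x)\asymp1$. Now apply (A.2) with $R=\pm(\tilde s-s^*)$. □

**Lemma A.3.** *Let $(U_i,U_i')$, $i\le n$, be independent pairs with continuous marginal distributions, and let $\mathcal D$ be a family of at most $(n+1)^d$ index sets. Put $Z_i=I\{U_i\le y\}-I\{U_i'\le y'\}$. With probability at least $1-1/n$, for all $D\in\mathcal D$ and $y,y'\in[-\infty,\infty]$,*
$$\Big|\sum_{i\in D}(Z_i-EZ_i)\Big|\lesssim\Big(\log n\sum_{i\le n}EZ_i^2\Big)^{1/2}+\log n .$$

*Proof.* Take a grid with $2n$ cells, on each of which the sum of the $2n$ distribution functions increases by one. Bernstein's inequality and a union bound give the claim on the grid. They also show that every cell contains $O(\log n)$ of the variables. Moving $y,y'$ to the grid changes the left side by $O(\log n)$ and $\sum_i EZ_i^2$ by at most $2$. □

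**Proof of Theorem 3.1.** Let $\theta_i$ be the pilot error at $X_i$, let $\delta_i$ be the supremum of $|\theta(x)|$ over the coarse cube of $X_i$, and put $\mu_i=\mu(\theta_i)$. The pilot is independent of $X_i$, so Lemma A.2 gives
$$\sum_i\delta_i^p=O_P(n\delta^p)\qquad\text{for every }p.$$
Sums are treated for each half separately, conditionally on the other half and on all covariates. The residuals are then independent, and $\tilde\varepsilon_i=(\varepsilon_i-u_i)/(1+v_i)$ with $\theta_i=(u_i,v_i)^\top$ fixed.

*Step 1: indicators.* The indicators $I\{\tilde\varepsilon_i\le y\}$ and $I\{\varepsilon_i\le y\}$ differ with probability $|G(\theta_i,y)-F(y)|\lesssim\delta_i$. Apply Lemma A.3 to the sets $D_t=\{i:X_i\le t\}$, at $y$, $0$ and $\pm1$. This gives
$$\sup_{t,y}\Big|\sum_iw_i(t)\{g(\tilde\varepsilon_i,y)-g(\varepsilon_i,y)-\gamma(\theta_i,y)\}\Big|=O_P(\sqrt{n\delta\log n}). \tag{A.3}$$
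With $y'=-\infty$, the same lemma gives
$$\sup_t\Big|\sum_iw_i(t)r_i\Big|=O_P(n\delta+\sqrt{n\log n})=O_P(n\delta). \tag{A.4}$$

*Step 2: coefficients.* By Lemma A.3, the number of $\lambda(\tilde\varepsilon_i)$ in an interval of length at most $2a$ differs from its mean by $O_P(\sqrt{na\log n})$, uniformly over such intervals. Integration by parts shows that the stochastic error of $\hat p^{(j)}$ is uniformly $O_P(a^{\nu-j})$ for $0\le j<\nu$. Its smoothing bias relative to $n^{-1}\sum_ip^{(j)}_{\theta_i}$ has the same order.

Expand $p_{\theta_i}$ around $\bar\theta=n^{-1}\sum_i\theta_i=O_P(\delta)$. The linear terms cancel, so
$$\|\hat p-p_{\bar\theta}\|=O_P(a^\nu+\delta^\nu),\qquad\text{and for }\nu=2,\quad\|\hat p'-p_0'\|=O_P(a+\delta).$$
The entries of $\hat f(y)\bar y$ are bounded multiples of $\hat p(\lambda(y))$. Those of $\hat f'(y)\bar y\bar y^\top$ are combinations of $\hat p(\lambda(y))$ and $\hat p'(\lambda(y))$ with bounded coefficients. Hence $A[\hat f]$ is Lipschitz in $\hat p$, and $B[\hat f]$ in $(\hat p,\hat p')$, near the true values. Moreover $\bar r=\mu(\bar\theta)+O_P(\delta^2+n^{-1/2})$. Lemma A.1 and the definition of $\hat A$ now give
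$$\|\hat A-A\|=O_P((a+\delta)^\nu),\qquad\text{and for }\nu=2,\quad\|\hat B-B\|=O_P(a+\delta). \tag{A.5}$$

*Step 3: quadratic terms.* Since $\beta>d/4$, the number $N=n/K$ grows like a positive power of $n$. By (A1) and Bernstein's inequality, with probability tending to one, every group has $\asymp N$ points in every fine cube. Also, the eigenvalues of its Gram matrix, in coordinates rescaled to the unit cube, are $\asymp N$.

On this event, $m_i'$ is a combination of $O(N)$ variables $r_j$ with weights $O(1/N)$ that reproduce polynomials of degree $\ell$. The function $\theta(x)$ has bounded $\beta$-Hölder norm on each coarse cube. On a fine cube it is therefore within $CK^{-\beta/d}$ of such a polynomial. Using $\mu(\theta)=J\theta+O(|\theta|^2)$, we get
$$|Em_i'-\mu_i|\lesssim\min(\delta_i,\ K^{-\beta/d}+\delta_i^2),\qquad\|m_i'-Em_i'\|_p\lesssim N^{-1/2},$$
and likewise for $m_i''$. Now
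$$M_i-\mu_i\mu_i^\top=(r_i-\mu_i)m_i'^\top+m_i''(r_i-\mu_i)^\top-(m_i''-\mu_i)(m_i'-\mu_i)^\top. \tag{A.6}$$
The variables $r_i,m_i',m_i''$ are independent, so (A.6) has mean $O(K^{-2\beta/d}+\delta_i^4)$.

Fix a group. For a subset $D$ of it, let $Q(D)=\sum_{i\in D}(M_i-EM_i)$. Consider a fine cube containing $n_0\lesssim N$ points of $D$; note that $\delta_i$ is constant there. Conditioning on the other groups and using the Marcinkiewicz–Zygmund inequality, the first two terms of (A.6) contribute $O(\sqrt{n_0}(\delta_i+N^{-1/2}))$ in $L^p$. The centred third term contributes $O(n_0(\delta_iN^{-1/2}+N^{-1}))$, which is of no larger order. Different cubes contribute independent centred terms. Thus
$$\|Q(D)\|_p\lesssim\omega(D)^{1/2},\qquad\omega(D)=\sum_{i\in D}(\delta_i^2+N^{-1}).$$

Let $\omega_*$ be the total mass of $\omega$. In the metric $\omega(D\triangle D')^{1/2}$, the sets $D_t$ are covered by $(C/\eta)^{2d}$ balls of radius $\eta\sqrt{\omega_*}$, for $0<\eta\le1$. Chaining in $L^p$ with $p>2d$ (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives $E\sup_t|Q(D_t)|\lesssim\sqrt{\omega_*}$. Since $\omega_*=O_P(n\delta^2+K)$, summing over the six groups yields
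$$\sup_t\Big|\frac1{\sqrt n}\sum_iw_i(t)(M_i-\mu_i\mu_i^\top)\Big|=O_P(\rho_{n,2}+\delta+\sqrt n\,\delta^4). \tag{A.7}$$

*Step 4: conclusion.* Since $\sum_iw_i(t)=0$, the difference $S_n-\bar L_n$ equals
$$\frac1{\sqrt n}\sum_iw_i(t)\Big[\{g(\tilde\varepsilon_i,y)-g(\varepsilon_i,y)-\gamma(\theta_i,y)\}-(\hat A-A)(y)^\top r_i+\{\gamma(\theta_i,y)-\operatorname{tr}(\hat B(y)M_i)\}\Big].$$
For $\nu=1$ the last braces contribute $O_P(\sqrt n\delta^2)$. For $\nu=2$ they contribute the order in (A.7) plus $O_P(\sqrt n\delta^2(a+\delta))$, by Lemma A.1 and (A.5). With (A.3)–(A.5), in both cases,
$$\|S_n-\bar L_n\|=O_P\big(\rho_n+\sqrt n\,\delta(a+\delta)^\nu\big).$$
If $\delta\le a$, then $\sqrt n\,\delta a^\nu\le\sqrt{n\delta a^{2\nu+1}}=\rho_{n,1}$. This case includes $\nu=1$, $\beta\ge d$. If $\nu=2$ and $\delta>a$, then
$$\sqrt n\,\delta^3=n^{-(4\beta-d)/(4\beta+2d)}\le\rho_{n,2}.$$
Together with (A.1), this proves the expansion. Finally, $L_n$ is an empirical process indexed by a product of two uniformly bounded Donsker classes, so it converges weakly to $S$. □

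**Proof of Theorem 3.2.** Take $s\equiv1$, uniform covariates and $t_0=(\frac12,1,\dots,1)$. Let $\chi$ be a smooth function with values in $[0,1]$, supported inside $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Given a partition into congruent cubes, let $\chi_l$ be its rescaled copy on cube $l$. Write $L_n^\xi$ for the process $L_n$ computed from $Y_i-q_\xi(X_i)$.

*(i)* Use the $M=h^{-d}\asymp n\delta^2$ coarse cubes, and put $q_\xi=c_0\delta\sum_l\xi_l\chi_l$ with $\xi$ uniform on $\{0,1\}^M$. For small $c_0$, (A2) holds. Condition on covariates for which every cube, and every set $\{\chi_l=1\}$, contains $\asymp\delta^{-2}$ points. This event has probability tending to one.

Generate the data from $q_\xi$, and draw $\xi'$ from the posterior law of $\xi$, independently of $\xi$ given the data. The triples formed by $\xi_l$, $\xi_l'$ and the data in cube $l$ are independent over $l$. By finite Fisher information, the two possible laws in a cube have squared Hellinger distance $O(c_0^2)$. We choose $c_0$ so that their total variation distance is at most $1/5$. Since $\xi_l'$ is a randomized guess of $\xi_l$, it follows that $P(\xi_l\ne\xi_l')\ge2/5$.

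We have
$$\sqrt n\,(L_n^\xi-L_n^{\xi'})(t_0,y)=\sum_l(\xi_l-\xi_l')D_l(y), \tag{A.8}$$
where
$$D_l(y)=\sum_{i}\big(I\{X_i\le t_0\}-\tfrac12\big)\{g(Y_i-c_0\delta\chi_l(X_i),y)-g(Y_i,y)\}$$
depends only on the data in cube $l$. Given $\xi_l$, its $O(\delta^{-2})$ summands from that cube are independent and bounded. Their means are $O(\delta^2)$ by Lemma A.1, and their variances are $O(\delta)$.

Let $\mathcal Y$ consist of $\lfloor\delta^{-1/2}\rfloor$ equally spaced points of $[2,3]$. By Bernstein's inequality, with probability tending to one,
$$\max_{l,\ y\in\mathcal Y}|D_l(y)|\lesssim\sqrt{\delta^{-1}\log n}. \tag{A.9}$$
Let $y\ne y'$ in $\mathcal Y$ and $\chi_l(X_i)=1$. With probability at least $c\delta$, the point $y$ lies between $Y_i-c_0\delta$ and $Y_i$. For large $n$, none of $y',0,\pm1$ then lies between them, and the $i$-th summand of $D_l(y)-D_l(y')$ is $\pm\frac12$. So, given $\xi_l$, this difference has variance at least $c/\delta$.

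By the Berry–Esseen theorem, $P(|D_l(y)-D_l(y')|\le c_1\delta^{-1/2})\le1/5$ for small $c_1$ and large $n$. Thus, with probability at least $1/5$, both $\xi_l\ne\xi_l'$ and $|D_l(y)-D_l(y')|>c_1\delta^{-1/2}$. Independence over $l$, Hoeffding's inequality and a union bound show that, with probability tending to one,
$$\sum_{l:\,\xi_l\ne\xi_l'}(D_l(y)-D_l(y'))^2\gtrsim M/\delta\qquad\text{for all }y\ne y'\text{ in }\mathcal Y. \tag{A.10}$$

Given the data and the set $\{l:\xi_l\ne\xi_l'\}$, the nonzero differences $\xi_l-\xi_l'$ are independent random signs. We use the Sudakov minoration for random signs $\sigma_l$ (Talagrand, 2014, Section 5.3). It states that if $N\ge2$ vectors $x$ have mutual Euclidean distances at least $u$ and coordinates bounded by $v$, then
$$E\max_x\sum_l\sigma_lx_l\ge c\min\big(u\sqrt{\log N},\ u^2/v\big).$$
Apply it with (A.9) and (A.10). Since $M\gg(\log n)^2$, the maximum modulus of (A.8) over $\mathcal Y$ has conditional mean at least
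$$c\sqrt{M\delta^{-1}\log n}\asymp\sqrt n\,\rho_{n,1}.$$
By Kahane's inequality, its second moment is at most a constant times its squared mean. The Paley–Zygmund inequality gives $P(\|L_n^\xi-L_n^{\xi'}\|\ge2c\rho_{n,1})\ge c'>0$ for large $n$.

For any $T_n$, the variables $\|T_n-L_n^\xi\|$ and $\|T_n-L_n^{\xi'}\|$ have the same law. The triangle inequality proves (i).

*(ii)* Part (i) applies, so it suffices to prove the bound $\min(\rho_{n,2},1)$ for $\beta<d/2$. Put $\beta_*=\max(\beta,d/4)$. Use $K\asymp n^{2d/(4\beta_*+d)}\lesssim n$ cubes and the amplitude $\eta=c_0K^{-\beta_*/d}$. Then
$$n^2\eta^4/K\asymp c_0^4,\qquad\sqrt n\,\eta^2\asymp c_0^2\min(\rho_{n,2},1),\qquad n\eta^3\to\infty .$$
Let $q_\xi=\eta\sum_l\xi_l\chi_l$, with independent random signs $\xi_l$, where the sum is over the cubes contained in $\{x\le t_0\}$. Again (A2) holds for small $c_0$. Let $P_\xi$ be the law of the sample, $\bar P$ the mixture of these laws, and $P_0$ the law for $q\equiv0$.

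The bounds on $f'/f$ and $f''/f$ give, for $|e|\le1$,
$$f(y\mp e)/f(y)=1\pm u_e(y)+v_e(y),\qquad\|u_e\|\lesssim|e|,\quad\|v_e\|\lesssim e^2,$$
where $u_e$ and $v_e$ have mean zero under $F$. For one observation, the inner product in $L^2(P_0)$ of the likelihood ratios for $\xi$ and $\xi'$ is therefore
$$1+K^{-1}\sum_l\{\xi_l\xi_l'\alpha_2+(\xi_l+\xi_l')\alpha_3+\alpha_4\},\qquad|\alpha_j|\lesssim\eta^j .$$
Take the $n$-th power and average over independent $\xi,\xi'$. The inequality $1+x\le e^x$ and Hoeffding's lemma give
$$E_0(d\bar P/dP_0)^2\le\exp(Cn^2\eta^4/K+Cn\eta^4)\le\exp(C'c_0^4).$$
For small $c_0$, the total variation distance between $\bar P$ and $P_0$ is thus at most $1/4$.

There is a $y_0$ with $\partial_u^2\gamma(0,y_0)\ne0$. Otherwise $f'(y)=\phi(y)f'(0)+\psi(y)(f'(1)-f'(-1))$ for all $y$. Then $f'/f$ would be affine and bounded, hence constant, which is impossible for a density on $\mathbb R$.

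Under $P_\xi$, the difference $(L_n^0-L_n^\xi)(t_0,y_0)$ has mean
$$\frac{\sqrt n}2\int\gamma\big((-q_\xi(x),0),y_0\big)\,dx,$$
whose modulus is $\asymp\sqrt n\eta^2$. Its variance is $O(\eta)=o(n\eta^4)$. Hence, with $z=c\sqrt n\eta^2$ for small $c$, we have $P_\xi(\|L_n^0-L_n^\xi\|>2z)\to1$ uniformly in $\xi$. For the event $\mathcal E=\{\|T_n-L_n^0\|<z\}$, this yields
$$P_0(\mathcal E^c)+E_\xi P_\xi(\|T_n-L_n^\xi\|\ge z)\ge P_0(\mathcal E^c)+\bar P(\mathcal E)-o(1)\ge\tfrac34-o(1).$$
This proves (ii). □

## Appendix B: Weak convergence of the block process

The permutation that sorts the covariates is uniform and independent of the errors. Given $F_n$, the errors of a block are therefore a sample without replacement, and the blocks are in uniformly random order. We use Hoeffding's (1963) comparison: the mean of a convex function of the sample sum is no larger without replacement than with replacement.

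Let $u_j$, $\sigma_j$ and $\varepsilon_i^\circ=(\varepsilon_i-u_j)/\sigma_j$ be the location, scale and residuals obtained by applying the block procedure to the errors. A superscript $\circ$ marks quantities computed from these residuals. Let $G_j$, $H_j$ and $H_j^\circ$ be the empirical distribution functions of $\varepsilon_i$, $\hat\varepsilon_i$ and $\varepsilon_i^\circ$ in block $j$. With $x_j$ the first covariate of that block, put
$$\omega_j=\max_{i\in\mathcal B_j}\frac{|q(X_i)-q(x_j)|+|s(X_i)-s(x_j)|}{s(x_j)}.$$
By (B1), $\sum_j\omega_j\le C$.

**Lemma B.1.** *For $M\ge1$ there are $\omega_0,C_0>0$ such that $|u_j|\le M$, $1/M\le\sigma_j\le M$ and $\omega_j\le\omega_0$ imply $|\lambda(\hat\varepsilon_i)-\lambda(\varepsilon_i^\circ)|\le C_0\omega_j$ for all $i\in\mathcal B_j$. Here $\sigma_j$ is the value before any replacement of zero.*

*Proof.* By equivariance, replace $Y_i$ by $Z_i=(Y_i-q(x_j))/s(x_j)$, and let $\hat u,\hat\sigma$ be the block estimates for these variables. We have $|Z_i-\varepsilon_i|\le\omega_j(1+|\varepsilon_i|)$. The maps $x\mapsto x\pm\omega_j(1+|x|)$ are increasing, so $|\hat u-u_j|\le\omega_j(1+M)$. Hence
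$$|(Z_i-\hat u)-(\varepsilon_i-u_j)|\le\omega_j(2+2M+|\varepsilon_i-u_j|).$$
Monotonicity again gives $|\hat\sigma-\sigma_j|\le\omega_j(2+3M)$. So $|\hat\varepsilon_i-\varepsilon_i^\circ|\lesssim\omega_j(1+|\varepsilon_i^\circ|)$. The claim follows from $\lambda'(x)\asymp1/(1+|x|)$. □

At most $C/\omega_0$ blocks have $\omega_j>\omega_0$. If all blocks satisfy the bounds on $u_j$ and $\sigma_j$, it follows for $0<b\le1$ that
$$\sum_{i\le n}\|I_b(\hat\varepsilon_i,\cdot)-I_b(\varepsilon_i^\circ,\cdot)\|\lesssim k/b. \tag{B.1}$$

**Lemma B.2.** *Let $v_1,\dots,v_m$ be bounded functions on $\mathbb R$ with average $\bar v$, let $\pi$ be a uniform permutation, and let $\xi_j$ be independent random signs. Put $\mathcal R(v)=(E\|\sum_j\xi_jv_j\|^2)^{1/2}$. Then*
$$\Big(E\max_l\Big\|\sum_{j\le l}(v_{\pi(j)}-\bar v)\Big\|^2\Big)^{1/2}\le8\mathcal R(v).$$
*If $\|v_j\|\le c$ and each $v_j$ has total variation at most $n$, then $\mathcal R(v)\lesssim c\sqrt{m\log n}+1$.*

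*Proof.* Let $D_l$ be the partial sum and $l_0=\lfloor m/2\rfloor$. The sequence $mD_l/(m-l)$, $l\le l_0$, is a martingale. Its last term is the conditional expectation of $\sum_{j\le l_0}(v_{\pi(j)}-v_{\pi(l_0+j)})$ given $\pi(1),\dots,\pi(l_0)$. Swapping within pairs introduces independent signs, so this sum has $L^2$ norm at most $2\mathcal R(v)$. Doob's inequality gives the bound $4\mathcal R(v)$ for $l\le l_0$. Reversing $\pi$ covers $l>l_0$.

For the second claim, use the sum of the variation functions to partition $\mathbb R$ into at most $n^2+1$ sets on which $\sum_j|v_j(y)-v_j(y')|\le1$. Apply the sub-Gaussian maximal inequality to one point from each set. □

**Proof of Theorem 4.1(i).**

*Step 1: block estimates.* This step uses neither (C) nor (D). Let $\alpha_j=\sqrt k(G_j-F)$, also regarded as a signed measure. In both cases of (B3), $\sqrt{k\log n}\,\|F_n-F\|=o_P(1)$. Given $F_n$, apply Bernstein's inequality to the $O(n^2)$ distinct intervals and to all blocks. With probability tending to one, for all $j$ and all intervals $I$,
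$$|\alpha_j(I)|\lesssim\sqrt k\|F_n-F\|+\sqrt{F_n(I)\log n}+\frac{\log n}{\sqrt k}.$$
Since $k\ge(\log n)^6$, we may work on an event, invariant under permutation of blocks, on which
$$\|\alpha_j\|\lesssim\sqrt{\log n},\qquad|\alpha_j(I)|\le\kappa_n\ \text{ whenever }F(I)\le C\sqrt{\log n/k}. \tag{B.2}$$
Here $C$ is a sufficiently large constant and $\kappa_n=o((\log n)^{-1/2})$.

Put $z_j=\sqrt k(u_j,\sigma_j-1)^\top$ and $\zeta_j=-J^{-1}k^{-1/2}\sum_{i\in\mathcal B_j}r(\varepsilon_i)$. By (B2), for small $x$, both $F(x)-\tau$ and $F(1+x)-F(-1-x)-\frac12$ have the sign of $x$ and modulus at least $c|x|$. Also $\sigma_j$ is within $|u_j|$ of the block median of $|\varepsilon_i|$. So, for some $c_0>0$,
$$|z_j|\lesssim\|\alpha_j\|\qquad\text{whenever }\|G_j-F\|\le c_0. \tag{B.3}$$
By definition, $G_j(u_j-)\le\tau\le G_j(u_j)$. Likewise, $\frac12$ lies between the $G_j$-masses of the open and closed intervals with endpoints $u_j\pm\sigma_j$. Expanding $F$ at $0,\pm1$ and using (B.2), we obtain uniformly in $j$
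$$|z_j-\zeta_j|\le C\kappa_n+o(1)|z_j|. \tag{B.4}$$
Hoeffding's comparison, the Dvoretzky–Kiefer–Wolfowitz inequality and (B.3) give $\sum_j|z_j|^4=O_P(m)$.

*Step 2: expansion for the residuals $\varepsilon_i^\circ$.* Assume (D), which follows from (C). With $y_j=u_j+\sigma_jy$, define
$$\begin{aligned}R_j(y)&=\sqrt k(H_j^\circ(y)-F(y))-k^{-1/2}\sum_{i\in\mathcal B_j}g(\varepsilon_i,y)\\&=\{\alpha_j(y_j)-\alpha_j(y)\}+\{\sqrt k(F(y_j)-F(y))-f(y)\bar y^\top z_j\}+f(y)\bar y^\top(z_j-\zeta_j).\end{aligned}$$
Call the three terms $R_j^{(1)},R_j^{(2)},R_j^{(3)}$. By (D), $|F(y_j)-F(y)|\lesssim|z_j|/\sqrt k$, so $\|R_j^{(1)}\|\le\kappa_n$. Its total variation is at most $4\sqrt k$, and Lemma B.2 gives $\mathcal R(R^{(1)})=o(\sqrt m)$. By (B.4),
$$\mathcal R(R^{(3)})\lesssim\Big(\sum_j|z_j-\zeta_j|^2\Big)^{1/2}=o_P(\sqrt m).$$

With $w=\bar y/|\bar y|$, the second term is
$$R_j^{(2)}(y)=\int_0^{w^\top z_j}|\bar y|\{f(y+|\bar y|x/\sqrt k)-f(y)\}\,dx .$$
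For $|x|\lesssim\sqrt{\log n}$, the integrand is uniformly bounded by some $\eta_n$, where $\eta_n\to0$ under (C) and $\eta_n=O(1)$ under (D). Thus
$$\Big\|\sum_j\xi_jR_j^{(2)}\Big\|\le2\eta_n\int_0^\infty\sup_{|w|=1}\Big|\sum_j\xi_jI\{w^\top z_j>x\}\Big|\,dx .$$
Half-planes form a VC class, so the supremum has $L^2$ norm at most $C(\#\{j:|z_j|>x\})^{1/2}$. This count is at most $\min(m,x^{-4}\sum_j|z_j|^4)$. Hence $\mathcal R(R^{(2)})=O_P(\eta_n\sqrt m)$.

Let $S_n^\circ$ be the unsmoothed process built from the $\varepsilon_i^\circ$. Rounding to complete blocks gives
$$\|S_n^\circ-\bar L_n\|\le\sqrt{k/n}\,\max_l\Big\|\sum_{j\le l}(R_j-\bar R)\Big\|+O(k/\sqrt n).$$
Apply Lemma B.2 conditionally on the unordered collection of blocks. The right side is $o_P(1)$ under (C) and $O_P(1)$ under (D).

*Step 3: the linear process.* The ranks of the errors, with ties broken at random, form a uniform permutation. So
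$$C_n(u,v)=n^{-1/2}\big(\#\{i\le nu:\operatorname{rank}(\varepsilon_i)\le nv\}-nuv\big)$$
has the law of the empirical copula process of an independent pair. It converges weakly to the continuous centred Gaussian process with covariance $(u\wedge u'-uu')(v\wedge v'-vv')$ (Fermanian, Radulović and Wegkamp, 2004). With $u=F_{X,n}(t)$,
$$\bar L_n(t,y)=C_n(u,F_n(y))-\phi(y)C_n(u,F_n(0))-\psi(y)\{C_n(u,F_n(1))-C_n(u,F_n(-1-))\}.$$
Both empirical distribution functions are uniformly consistent. Hence $\bar L_n$ converges weakly to $S$, and (A.1) gives $\|L_n-\bar L_n\|=o_P(1)$.

*Step 4: case (b).* By (B.1), $S_n^b(t,y)$ is uniformly within $o_P(1)$ of
$$\tfrac12\int_{-1}^1S_n^\circ\big(t,\sinh(\lambda(y)+bx)\big)\,dx .$$
This proves boundedness under (D). Under (C), the functions $F\circ\sinh$ and $A\circ\sinh$ are uniformly continuous. By Step 3, the averaging then changes $\bar L_n$ by $o_P(1)$, which proves the expansion.

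*Step 5: case (a).* It suffices to show that
$$\sup_y\sum_jk|H_j(y)-H_j^\circ(y)|=O_P(k\log n). \tag{B.5}$$
Condition on the covariates, so that the blocks are independent. Call a block *good* if Lemma B.1 applies with $M=2$, where $\omega_0$ is reduced so that $C_0\omega_0<\lambda(1)$. By Step 1, with probability tending to one only $O(1)$ blocks are not good.

Almost surely, exactly two indices of a block have $\varepsilon_i^\circ\in\{0,\pm1\}$. Call them *pivotal*. In a good block, let $N_j(y)$ count the other indices for which $\lambda(\varepsilon_i^\circ)$ is within $C_0\omega_j$ of $\lambda(y)$, $0$ or $\lambda(\pm1)$. In other blocks put $N_j(y)=0$. For good blocks,
$$k|H_j(y)-H_j^\circ(y)|\le3N_j(y),$$
and the same holds for left limits. Indeed, at most $N_j(y)+2$ indicators differ. If $N_j(y)=0$, only pivotal indices can have $\hat\varepsilon_i\in\{0,\pm1\}$. Some residual is $0$ and another has modulus $1$, so both pivotal residuals are unchanged and no indicator differs.

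If $i$ is not pivotal, $u_j$ is one of two order statistics of the other errors, and $\sigma_j$ is one of two order statistics of their distances to $u_j$. So $(u_j,\sigma_j)$ is one of four pairs that are independent of $\varepsilon_i$. By (D), $\lambda((\varepsilon_i-u)/\sigma)$ has a density bounded uniformly over $|u|\le2$ and $\frac12\le\sigma\le2$. Hence $EN_j(y)\lesssim k\omega_j$.

Choose a grid of at most $n$ points such that the measure $EH_1^\circ$ gives mass at most $1/n$ to each complementary open interval $I$. The sums $\sum_jN_j(y)$, for grid points $y$, and $\sum_jkH_j^\circ(I)$ have independent terms in $[0,k]$ and means $O(k)$. By Bernstein's inequality they are simultaneously $O_P(k\log n)$. Monotonicity of $H_j$ and $H_j^\circ$ now gives (B.5). □

**Proof of Theorem 4.1(ii).** Here $H_j=H_j^\circ$. Put $\eta_j=\sqrt k(H_j-EH_j)$ and $l=\lfloor nF_{X,n}(\frac12)/k\rfloor$. Then, uniformly in $y$,
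$$S_n^0(\tfrac12,y)=\sqrt{k/n}\sum_j\big(I\{j\le l\}-l/m\big)\eta_j(y)+O(k/\sqrt n).$$
Given $l$, the summands are independent, centred and bounded by $k/\sqrt n\to0$. Also $l/m\to\frac12$ in probability. Let $y_n,y_n'\in[-\infty,\infty)$ and $v_n=\operatorname{Var}(\eta_1(y_n)-\eta_1(y_n'))$. Along any subsequence on which $v_n$ is bounded away from zero, Lindeberg's theorem gives
$$v_n^{-1/2}\{S_n^0(\tfrac12,y_n)-S_n^0(\tfrac12,y_n')\}\ \xrightarrow{d}\ N(0,\tfrac14).$$
This has two consequences.

1. If $\|S_n^0\|=O_P(1)$, then $\sup_y\operatorname{Var}\eta_1(y)=O(1)$.
2. If $S_n^0$ has a tight weak limit, then for every $\epsilon>0$ there is a finite partition of $\mathbb R$ within whose parts $\limsup_n\sup_{y,y'}\operatorname{Var}(\eta_1(y)-\eta_1(y'))\le\epsilon$. This uses the finite partition criterion for asymptotic tightness (van der Vaart and Wellner, 1996, Theorem 1.5.6).

For a bounded function $w$, put $c_n(y)=\operatorname{Cov}(\eta_1(y),k^{-1/2}\sum_{i\le k}w(\varepsilon_i))$. By the Cauchy–Schwarz inequality, $c_n$ is uniformly bounded in the first case. In the second case a diagonal argument gives a uniformly convergent subsequence.

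Let $\vartheta$ be smooth with compact support, and let $\chi(e)=\int_e^\infty\vartheta$. Then $\int\vartheta H_1\,dy=k^{-1}\sum_{i\le k}\chi(\varepsilon_i^\circ)$. Taylor's formula and (B.4) give
$$\sqrt k\int\vartheta(H_1-F)\,dy=\int\vartheta\alpha_1\,dy+\int\vartheta(y)\bar y^\top\zeta_1\,dF(y)+o_P(1).$$
The remainder also tends to zero in $L^2$, since its fourth moments are bounded by (B.3) and the Dvoretzky–Kiefer–Wolfowitz inequality. With $c_*(y)=\operatorname{Cov}(I\{\varepsilon_1\le y\},w(\varepsilon_1))$, it follows that
$$\int\vartheta(c_*-c_n)\,dy\ \longrightarrow\ \int\vartheta(y)\,\bar y^\top J^{-1}E[r(\varepsilon_1)w(\varepsilon_1)]\,dF(y).$$
The covariance matrix of $r(\varepsilon_1)$ is nonsingular, because $F$ has mass in $(-1,0)$, in $(0,1)$ and outside $[-1,1]$. We can therefore choose $w$ so that $J^{-1}E[rw]$ is either unit vector.

In the first case, $dF(y)$ and $y\,dF(y)$ thus have bounded Lebesgue densities, which is (D). In the second case these densities are uniform limits of functions $c_*-c_n$, which vanish at $\pm\infty$. Now $F$ is continuous, so $c_*$ is continuous and the jumps of $H_1$ are almost surely at most $1/k$. The jumps of $c_n$ are then $O(k^{-1/2})$. Hence both densities are continuous and vanish at infinity, which is (C). □

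## Appendix C: Validity of the permutation test

**Proof of Theorem 4.3.** *(i)* The largest atom of $F$ has mass below $\frac12$. Hence all sufficiently short intervals have mass bounded away from $\frac12$. Together with tightness, this gives $c,M>0$ such that $\|G_j-F\|\le2c$ implies $|u_j|\le M$ and $1/M\le\sigma_j\le M$. By Hoeffding's inequality and a union bound, this holds for all blocks outside an event of probability at most
$$2n^2e^{-2c^2k}+P(\|F_n-F\|>c).$$
Outside that event, (B.1) gives $\max_\pi|T_\pi-T_\pi^\circ|\lesssim k/(b\sqrt n)$, and so $|p_n-p_n^\circ|\lesssim k/(b^2\sqrt n)$.

Given the unordered blocks of errors, $T_{\rm id}^\circ+bU$ has the continuous survival function
$$x\mapsto\frac1{m!}\sum_\pi\Omega\big((T_\pi^\circ-x)/b\big).$$
The variable $p_n^\circ$ is this function evaluated at $T_{\rm id}^\circ+bU$. It is therefore exactly uniform, which proves (i).

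*(ii)* Fix $\eta\in(0,1)$. The function $\Delta(x)=P(\varepsilon_1\le\eta\mid X_1=x)-\tau$ is positive almost everywhere. The proportion of blocks in which $\Delta(X_i)$ has average below $c$ is at most twice the proportion of $i\le mk$ with $\Delta(X_i)<2c$. The latter is asymptotically small when $c$ is small.

Given the covariates, the errors are independent. Since $k\to\infty$, we get $u_j\le\eta$ in all but $o_P(m)$ blocks. The same argument at $-\eta$, and for $|\varepsilon_i|$ at $1\pm\eta$, shows that $|u_j|\le\eta$ and $|\sigma_j-1|\le2\eta$ in all but $o_P(m)$ blocks.

By Lemma B.1, for every $\eta>0$ all but $o_P(n)$ indices therefore satisfy $|\lambda(\hat\varepsilon_i)-\lambda(\varepsilon_i)|\le\eta$. At every continuity point $y$ of $F$, it follows that
$$n^{-1/2}S_n^b(t,y)\ \xrightarrow{P}\ P(X_1\le t,\varepsilon_1\le y)-F_X(t)F(y).$$
The limit is nonzero for some such pair $(t,y)$. Since $T_{\rm id}\ge\|S_n^b\|-Ck/\sqrt n$, we have $T_{\rm id}\ge c\sqrt n$ with probability tending to one.

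On the other hand, Lemma B.2 gives, for every data set,
$$\frac1{m!}\sum_\pi T_\pi^2\lesssim k\log n=o(n).$$
Markov's inequality now shows that $p_n\to0$ in probability. □
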